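# Beyond the Lipschitz Condition, the Distribution-Free Pointwise $L_p$ Rate of the Nearest Neighbor Estimate Depends on the Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $m_n$ be a weighted nearest neighbor estimate of a regression function $m$ on $R^d$, and let $E|Y|^p<\infty$, $p\ge2$. Wei and Su showed in 1986 that, for Lipschitz $m$ and suitable weights, $E|m_n(x)-m(x)|^p=O(n^{-p/(d+2)})$ almost everywhere. This holds for every design distribution, in both the Euclidean and the maximum norm. We find all continuous $m$ for which the conclusion holds, and show that this class determines the norm up to a constant factor.

Take two non-proportional norms and any concave modulus of continuity weaker than Lipschitz. Some function with this modulus has the above rate under every distribution in one norm, while in the other norm each choice of nonrandom probability weights on the ranks fails for some distribution. For the weights of Wei and Su, an integral test gives the exact worst-case cost of changing the norm. For Hölder functions of order less than 1, a factor $(\log n)^\beta$ in the $L_p$ error suffices if and only if $\beta>1/d$. For continuous functions the convergence can become arbitrarily slow. No loss occurs when the design has a density.

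## 1. Introduction and main results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be iid in $R^d\times R$, with $E(Y|X)=m(X)$. The law $\mu$ of $X$ is called the design. Given a norm $\|\cdot\|$ and a point $x$, let $R_1,\dots,R_n$ list the indices by increasing $\|X_i-x\|$, the smaller index coming first in a tie. By *weights* we mean nonrandom numbers $C_{ni}\ge0$, independent of $x$, with $\sum_iC_{ni}=1$. The estimate is
$$m_n(x)=\sum_{i=1}^nC_{ni}Y_{R_i}.$$

Fix $p\ge2$. We say that $m$ *has rate* $b_n$, for a given norm and given weights, if
$$E|m_n(x)-m(x)|^p=O(b_n^p)\quad\text{for }\mu\text{-a.e. }x \tag{1}$$
under every distribution with $E|Y|^p<\infty$ and $E(Y|X)=m(X)$. The constant may depend on $x$ and on the distribution.

Following the consistency theorems of Stone [1] and Devroye [2], Wei and Su [3] considered weights such that, for some integers $k_n\asymp n^{2/(d+2)}$,
$$C_{ni}\le c/k_n\quad(i\le k_n),\qquad C_{ni}\le c\,n^{-1-1/(d+2)}\quad(i>k_n). \tag{I}$$
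They proved that every Lipschitz function has rate $n^{-1/(d+2)}$, in the Euclidean norm and in the maximum norm alike. We ask how far the Lipschitz condition can be weakened. The answer is different for the two norms, and the difference appears under every weaker modulus of continuity.

Later work obtained rates in terms of the local dimension of $\mu$ (Kpotufe [4]). It also replaced the Lipschitz condition by bounds on the variation of $m$ over a ball in terms of the $\mu$-mass of the ball; see Chaudhuri and Dasgupta [5], Döring, Györfi and Walk [6], and Györfi, Pestov, Walk and Weiss [7, §4]. These are sufficient conditions on the pair $(m,\mu)$. The condition below concerns $m$ alone and is also necessary.

Throughout, $m$ is continuous on $R^d$, $B(x,r)$ is the closed ball, and $\operatorname{osc}B=\max_Bm-\min_Bm$. A *gauge* is a continuous function $g$ on $[0,\infty)$ such that $g(w)/w^d$ is positive and nondecreasing for $w>0$ and equals 1 for $w\ge1$. It defines a sequence $\varepsilon_n\downarrow0$ by
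$$g(\varepsilon_n)=n^{-d/(d+2)}.$$
Thus $\varepsilon_n\ge n^{-1/(d+2)}$, with equality for $g(w)=w^d$.

A *packing* of a set $E$ is a finite family of disjoint closed balls centered in $E$. We call $E$ *tame* if, for some $\kappa>0$, the sums $\sum_jg(\kappa\operatorname{osc}B_j)$ are bounded over all packings of $E$ with radii at most $\kappa$.

**Theorem 1.** Let $m$ be continuous, let $g$ be a gauge, and let the weights satisfy (I). The following are equivalent.

(a) $m$ has rate $\varepsilon_n$.

(b) There is a finite Borel measure $\nu$ such that every $x\in R^d$ admits $\kappa=\kappa(x)>0$ with
$$g(\kappa\operatorname{osc}B(x,r))\le\nu(B(x,r)),\qquad 0<r\le\kappa. \tag{2}$$

(c) $R^d$ is a countable union of tame sets.

If these fail, then for each $\delta\in(0,1)$ there is a compactly supported design such that, for every integrable $Y$ with regression function $m$,
$$\mu\Big\{x:\ \limsup_{n\to\infty}\varepsilon_n^{-1}E|m_n(x)-m(x)|=\infty\Big\}\ge1-\delta. \tag{3}$$
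If they fail for $g(w)=w^d$, then no weights, whether or not they satisfy (I), give $m$ the rate $n^{-1/(d+2)}$.

Let $\mathcal N$ be the class of continuous functions satisfying (b) with $g(w)=w^d$. It is the exact range of validity of the theorem of [3] among continuous functions. It depends neither on $p$ nor on the weights in (I). Taking $\nu$ Gaussian shows that it contains all Lipschitz functions.

Now let $\|\cdot\|_*$ be a second norm, with balls $B_*(x,r)$ and class $\mathcal N_*$. Let $\omega$ be continuous, nondecreasing and concave on $[0,\infty)$, with
$$\omega(0)=0,\qquad\omega(1)=1,\qquad\lim_{t\to0}\omega(t)/t=\infty. \tag{4}$$
Write $H^\omega$ for the functions satisfying $|m(x)-m(y)|\le c\,\omega(\|x-y\|)$ for some $c$. Put
$$W(u)=\max\{\omega(t):\ 0\le t\le1,\ \omega(t)\ge ut\},\qquad u\ge1.$$
Then $W$ is positive and decreases to 0.

**Theorem 2.** Suppose that the two norms are not proportional and that the weights satisfy (I). Every $m\in\mathcal N_*\cap H^\omega$ has rate $\varepsilon_n$ in the norm $\|\cdot\|$ if and only if
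$$\int_1^\infty\frac{g(\kappa W(u))}{W(u)^d}\,\frac{du}u<\infty\quad\text{for some }\kappa>0. \tag{5}$$
If (5) fails, one function $m$ is a counterexample for all weights satisfying (I).

**Corollary.** Suppose that the two norms are not proportional, and rank the neighbors by $\|\cdot\|$.

(i) For every $\omega$ as in (4), there is $m\in\mathcal N_*\cap H^\omega$ to which no weights give the rate $n^{-1/(d+2)}$. In particular, neither of $\mathcal N$, $\mathcal N_*$ contains the other.

(ii) Let $\omega(t)=t^\alpha$ with $0<\alpha<1$, let $\beta\ge0$, and assume (I). Every $m\in\mathcal N_*\cap H^\omega$ has rate $n^{-1/(d+2)}(\log n)^\beta$ if and only if $\beta>1/d$.

(iii) For any positive $b_n\to0$, there is $m\in\mathcal N_*$ to which no weights satisfying (I) give the rate $b_n$. There is also $m\in\mathcal N_*$ to which no weights at all give the rate $(\log n)^{-2}$.

For $d\ge2$ this applies to the two norms of [3], in either order. The effect needs designs without a density. Indeed, if $m\in\mathcal N_*$, then (2) gives $\operatorname{osc}B(x,r)=O(r)$ at Lebesgue-a.e. $x$. So under (I), Lemma 1 below gives the rate $n^{-1/(d+2)}$ in every norm when $\mu$ has a density.

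Conditions (b) and (c) are pointwise, countably decomposed versions of the Rado–Reichelderfer condition and of Malý's bounded $d$-variation [8]. For the corresponding notions of absolute continuity, Csörnyei [9] related the measure condition to the packing condition and found that the shape of the balls matters; see also Hencl and Malý [10]. Those results suggested ours. They concern bounds that hold uniformly over all balls, and the failure of such a bound does not exclude a function from $\mathcal N$. For example, $\mathcal N$ contains every continuous function that is locally Lipschitz off one point.

## 2. Proofs of the theorems

We begin with six lemmas. The letter $c$ denotes positive constants, which may change from one occurrence to the next. We use two forms of Besicovitch's theorem, valid in every norm [11, §§2.8–2.9].

(B1) Suppose each point of a bounded set is the center of a given closed ball, and the radii are bounded. Then the set is covered by at most $c$ subfamilies, each consisting of disjoint balls, where $c$ depends only on the norm.

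(B2) For every finite Borel measure $\nu$, we have $\sup_{r>0}\nu(B(x,r))/\mu(B(x,r))<\infty$ for $\mu$-a.e. $x$.

**Lemma 1.** Assume (I) and $E|Y|^p<\infty$. If (2) holds at $\mu$-a.e. $x$, then (1) holds with $b_n=\varepsilon_n$.

**Proof.** We follow the scheme of [2, 3], allowing for ties. Put $k=k_n$, $Z_j=Y_j-m(X_j)$ and $h(y)=E(|Z_1|^p\mid X_1=y)$. Fix $x$ in the support of $\mu$ at which (2) holds and at which (B2) holds for both $\nu$ and $h\,d\mu$. Constants may depend on $x$. Write
$$m_n(x)-m(x)=\sum_{i>k}C_{ni}(Y_{R_i}-m(x))+\sum_{i\le k}C_{ni}Z_{R_i}+\sum_{i\le k}C_{ni}(m(X_{R_i})-m(x))=J_1+J_2+J_3 .$$
By (I), $|J_1|\le cn^{-1/(d+2)}\cdot n^{-1}\sum_j|Y_j-m(x)|$. Hence $E|J_1|^p\le cn^{-p/(d+2)}$.

For $J_2$, let $q_j(r)$ be the probability that index $j$ is among the first $k$ when $X_j$ is placed at distance $r$ from $x$. The function $q=\sum_jq_j$ is nonincreasing, and $\int q(\|y-x\|)\mu(dy)=k$. Each nonempty set $\{y:q(\|y-x\|)>t\}$ is a monotone limit of balls $B(x,r)$. Applying (B2) to these sets and integrating over $t$, we get
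$$E\sum_{i\le k}h(X_{R_i})=\int h(y)\,q(\|y-x\|)\,\mu(dy)\le ck .$$
The Marcinkiewicz–Zygmund inequality, applied conditionally on $X_1,\dots,X_n$, and Jensen's inequality now give
$$E|J_2|^p\le cE\Big(k^{-2}\sum_{i\le k}Z_{R_i}^2\Big)^{p/2}\le ck^{-p/2-1}E\sum_{i\le k}h(X_{R_i})\le cn^{-p/(d+2)} .$$

For $J_3$, put $\rho=\|X_{R_k}-x\|$ and $\phi(r)=\operatorname{osc}B(x,r)$. The function $\phi$ is continuous and nondecreasing, with $\phi(0)=0$. Every gauge satisfies
$$g(tw)\ge t^dg(w),\qquad t\ge1. \tag{6}$$
By (2), (6) and (B2), after decreasing $\kappa$ we have $g(\kappa\phi(r))\le\mu(B(x,r))$ for $r\le\kappa$.

Let $t\ge1$. If the event $\{\rho\le\kappa,\ \kappa\phi(\rho)>t\varepsilon_n\}$ is nonempty, choose a nonrandom $r<\kappa$ with $\kappa\phi(r)=t\varepsilon_n$. On this event $B(x,r)$ contains fewer than $k$ observations, although $n\mu(B(x,r))\ge ng(t\varepsilon_n)\ge ct^dk$. By Chernoff's bound, the event has probability at most $e^{-ct^d}$ for $t\ge t_0$, where $t_0$ does not depend on $n$. Since $|J_3|\le\phi(\rho)$, we obtain $E(|J_3|^p;\rho\le\kappa)\le c\varepsilon_n^p$.

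If $\rho>\kappa$, then for each $j$ fewer than $k$ of the points $X_l$, $l\ne j$, lie in $B(x,\kappa)$. Also $|J_3|^p\le\sum_j|m(X_j)-m(x)|^p$. Hence, for large $n$,
$$E(|J_3|^p;\rho>\kappa)\le nE|m(X)-m(x)|^p\,e^{-cn}.\qquad∎$$

The next lemma is a duality of the kind found in [9]. Its proof is the local ratio argument of combinatorial optimization.

**Lemma 2.** Let numbers $a(B)\ge0$ be given for a family of closed balls lying in a bounded set. Suppose $\sum a(B_j)\le V$ for every finite disjoint subfamily. Then some measure $\nu$ of mass at most $5^dV$ satisfies $\nu(B)\ge a(B)$ for every ball of the family.

**Proof.** First let the family be finite, say $B_i=B(x_i,r_i)$ with $r_1\le r_2\le\cdots$. Choose an $r_i$-net $P_i$ of $B(x_i,2r_i)$ with at most $5^d$ points. If $l\ge i$ and $B_l$ meets $B_i$, then $B_l$ contains a ball of radius $r_i$ that meets $B_i$. Hence $B_l$ contains a point of $P_i$. Define recursively
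$$t_l=\Big(a(B_l)-\sum_{i<l,\ B_i\cap B_l\ne\emptyset}t_i\Big)^+,\qquad\text{and put}\quad\nu=\sum_it_i\sum_{z\in P_i}\delta_z .$$
Then
$$\nu(B_l)\ge\sum_{i\le l,\ B_i\cap B_l\neq\emptyset}t_i\ge a(B_l),$$
and the last inequality is an equality when $t_l>0$.

Go through the indices with $t_l>0$ in decreasing order, keeping a ball if it misses all those already kept. Every $B_i$ with $t_i>0$ meets a kept ball $B_l$ with $l\ge i$. Therefore $\sum_it_i\le\sum_{\rm kept}a(B_l)\le V$.

The general case follows by weak compactness, since the condition $\nu(B)\ge a(B)$ is weakly closed when $B$ is closed. ∎

For arbitrary weights, put $\Gamma_n(u)=\sum_{u\le i<2u}C_{ni}$.

**Lemma 3.** Let $b_n>0$ and let $F\subset R^d$ be nonempty. Suppose that for every open $U$ meeting $F$ and every $M\ge1$ there are a packing $\{B_j\}$ of $F$ inside $U$, integers $n_j$ and numbers $u_j$ such that
$$M\le u_j\le n_j/M,\qquad\sum_ju_j/n_j\ge1,\qquad\Gamma_{n_j}(u_j)\operatorname{osc}B_j\ge Mb_{n_j}. \tag{7}$$
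Then for each $\delta\in(0,1)$ there is a compactly supported design satisfying (3), with $b_n$ in place of $\varepsilon_n$, for every integrable $Y$ with regression function $m$.

**Proof.** By the conditional Jensen inequality we may assume $Y=m(X)$. We construct nested closed balls $D$ centered in $F$, called cells, with masses $t(D)$. Generation 0 is a single cell of mass 1.

Let $D$ be a cell of generation $s-1$. Put $T=t(D)$ and $\eta=\delta2^{-s-2}$. Apply the hypothesis to the interior of $D$, with $M=16s/(\eta^2T)$. The interval $[u_j,2u_j)$ is covered by at most $2/\eta$ intervals $[v,(1+\eta)v]$ with $u_j\le v\le2u_j$. For one of them,
$$\sum_{v_j\le i\le(1+\eta)v_j}C_{n_ji}\ge\tfrac12\eta\,\Gamma_{n_j}(u_j). \tag{8}$$
The numbers $\tau_j=v_j/n_j$ are at most $2/M\le\eta T$, and their sum is at least 1. After discarding some balls, we may assume
$$(1-3\eta)T\le\sum_j\tau_j\le(1-2\eta)T .$$

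Choose interior points $y_j^0,y_j^1$ of $B_j$, different from its center, with $|m(y_j^0)-m(y_j^1)|\ge\frac12\operatorname{osc}B_j$. The children of $D$ are balls $D_j$ concentric with $B_j$, of radius at most $2^{-s}$. We take $D_j$ so small that, seen from any $x\in D_j$, both $y_j^0$ and $y_j^1$ are strictly farther than every point of $D_j$ and strictly nearer than every point outside $B_j$.

Put $t(D_j)=(1-\eta)\tau_j$. Choose $a_j\ge3\eta\tau_j$ with $\sum_j(t(D_j)+a_j)=T$, which is possible since $(1+2\eta)(1-2\eta)\le1$. Place an atom of mass $a_j$ at $y_j^0$ or at $y_j^1$, according to an independent fair coin. Such randomization is customary for individual lower bounds [12, Ch. 3].

The children retain at least the fraction $1-4\eta$ of the mass of $D$. In the limit, the retained mass forms a measure $\mu_0$ of mass at least $1-\delta$, which does not depend on the coins. It is carried by the set $K$ of points that lie in cells of all generations. Let $\mu$ be $\mu_0$ plus all the atoms. Then $\mu$ is a probability measure, $\mu(D_j)=t(D_j)$, and the only mass in $B_j\setminus D_j$ is the atom $a_j$.

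Fix $x\in D_j$ and $n=n_j$, and fix all coins except that of $D_j$. The numbers of observations in $D_j$ and in $B_j$ are binomial, with means $(1-\eta)v_j$ and at least $(1+2\eta)v_j$. By Chebyshev's inequality, with probability at least $1-3/(\eta^2v_j)\ge\frac12$, all the ranks in (8) belong to observations at the atom.

Moving the atom, together with its observations, from $y_j^0$ to $y_j^1$ changes no rank. On the event just described, it changes $m_n(x)$ by at least $\frac14\eta\,\Gamma_n(u_j)\operatorname{osc}B_j$. So for at least one value of the coin,
$$E|m_n(x)-m(x)|\ge\tfrac1{16}\eta Mb_n\ge s\,b_n,\qquad\text{where } n=n_j\ge s. \tag{9}$$

For $x\in K$, let $A_s$ be the set of coin sequences for which (9) holds for the cell of generation $s$ containing $x$. Given the coins of the generations before $s$, its conditional probability is at least $\frac12$. By Lévy's zero-one law, $\bigcup_{s\ge s_0}A_s$ has probability 1 for every $s_0$. By Fubini's theorem, some coin sequence makes (9) hold for infinitely many $s$ at $\mu_0$-a.e. $x$. ∎

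Call a nonempty set $F$ *wild* if $F\cap U$ is not tame for any open $U$ meeting $F$. For such $F$ and $U$, and any $\kappa>0$, the following holds:

(W) $F$ has packings inside $U$ with all oscillations positive and arbitrarily small, and with $\sum_jg(\kappa\operatorname{osc}B_j)$ arbitrarily large.

To see this, apply the definition to a relatively compact open subset of $U$ meeting $F$, with a much smaller $\kappa$, and use uniform continuity.

We shall also use the following property of weights:

(II) There are $c_0>0$ and $u(n)\asymp n^{2/(d+2)}$ such that $\Gamma_n(u(n))\ge c_0$ for all large $n$.

Condition (I) implies (II). Indeed, for small $c$ and large $n$, the ranks in $[ck_n,k_n]$ carry weight at least $\frac12$.

**Lemma 4.** If (II) holds and a wild set $F$ exists, then the conclusion of Lemma 3 holds with $b_n=\varepsilon_n$.

**Proof.** Given $U$ and $M$, take a packing from (W) with $\kappa=c_0/M$. Let $n_j$ be the least $n$ with $\varepsilon_n\le\kappa\operatorname{osc}B_j$, and put $u_j=u(n_j)$. If the oscillations are small enough, all $n_j$ are large, and the first and third conditions in (7) hold. The second follows from (W) and
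$$g(\kappa\operatorname{osc}B_j)\le(n_j-1)^{-d/(d+2)}\le c\,u_j/n_j .\qquad∎$$

**Lemma 5.** Let $F$ be the closed set of points at which $m$ is not locally constant, and let $U$ be an open set meeting $F$. There is $c_U>0$ such that, for all small $w>0$, the set $F$ has a packing inside $U$ by at least $c_Uw^{-d}$ balls of oscillation $w$.

**Proof.** Constants here may depend on $U$ and $m$. Take a closed ball $B_0\subset U$ centered in $F$, and $r_0>0$ such that $B(x,r_0)\subset U$ for all $x\in B_0$. By continuity, $B_0$ contains a solid cylinder of parallel segments, along each of which $m$ changes by at least some fixed $\Delta>0$.

The function $\operatorname{osc}B(x,r_0)$ has a positive minimum on $F\cap B_0$. For smaller $w$, each $x\in F\cap B_0$ is the center of a ball of radius at most $r_0$ and oscillation exactly $w$. For fixed $w$, these radii are bounded below by uniform continuity. By (B1), finitely many of these balls, with radii $r_1,\dots,r_N$, cover $F\cap B_0$ and form at most $c$ packings. In particular, $\sum r_j^d\le c$.

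On a segment $S$ of the cylinder, $m$ takes only countably many values outside $F$. So $m(S\cap F)$ has Lebesgue measure at least $\Delta$, and $S$ meets at least $\Delta/w$ of the balls. Integrating over the segments and using Hölder's inequality, we get
$$c/w\le\sum_jr_j^{d-1}\le N^{1/d}\Big(\sum_jr_j^d\Big)^{(d-1)/d}.$$
Thus $N\ge cw^{-d}$, and we take the largest of the packings. ∎

**Lemma 6.** Suppose that some weights give a nonconstant $m$ the rate $b_n$. Then
$$\sum_{i\le u}C_{ni}\le c\sqrt u\,b_n\quad(u\ge1),\qquad\sum_{i\ge\theta n}C_{ni}=O(b_n)\quad\text{for each }\theta\in(0,1). \tag{10}$$
If $b_n=n^{-1/(d+2)}$, then (II) holds.

**Proof.** Taking $X$ constant and $Y-m(X)$ a random sign gives $\sum_iC_{ni}^2=O(b_n^2)$. The first bound follows by the Cauchy–Schwarz inequality.

For the second, choose $x,y$ with $m(x)\ne m(y)$, and take $\mu\{x\}=\theta/2=1-\mu\{y\}$ and $Y=m(X)$. With probability at least $\frac12$, fewer than $\theta n$ observations equal $x$. The error at $x$ is then at least $|m(y)-m(x)|\sum_{i\ge\theta n}C_{ni}$.

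Now let $b_n=n^{-1/(d+2)}$. We claim that
$$\Gamma_n(u)(u/n)^{1/d}\le cb_n,\qquad1\le u\le n. \tag{11}$$
Otherwise $\Gamma_n(u_n)(u_n/n)^{1/d}/b_n\to\infty$ along a subsequence, for suitable $u_n$. Along it $u_n\to\infty$, and $u_n/n\to0$ by (10). The set $F$ of Lemma 5 is nonempty. Given $U$ and $M$, apply that lemma with $w=(c_Uu_n/n)^{1/d}$, for a large $n$ in the subsequence. This gives (7) with all $n_j=n$ and $u_j=u_n$. Lemma 3 then contradicts the assumed rate, which proves (11).

Put $k=n^{2/(d+2)}$, so that (11) reads $\Gamma_n(u)\le c(k/u)^{1/d}$. Sum this over $u=2^lAk$, $l\ge0$, and use the first bound in (10). For a large constant $A$, the ranks in $[k/A,Ak]$ then carry weight at least $\frac12$. This gives (II). ∎

**Proof of Theorem 1.** Lemma 1 shows that (b) implies (a).

Assume (c). We may take the tame sets $E_j$ bounded, with constants $\kappa_j$. Lemma 2 gives finite measures $\nu_j$ satisfying (2) on $E_j$ with $\kappa=\kappa_j$. Choose $\theta_j\in(0,1]$ such that $\nu=\sum\theta_j^d\nu_j$ is finite. By (6), this measure satisfies (2) on $E_j$ with $\kappa=\theta_j\kappa_j$. So (b) holds.

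Suppose that (c) fails. Let $G$ be the union of all open sets that are countable unions of tame sets. By Lindelöf's theorem $G$ is itself such a union, so $F=R^d\setminus G$ is nonempty. If $U$ is open and $F\cap U$ is tame, then $U\subset G$. Hence $F$ is wild. Lemma 4 gives (3), and (a) fails.

Finally, suppose that (c) fails for $g(w)=w^d$. Then $m$ is nonconstant. By Lemma 6, any weights giving it the rate $n^{-1/(d+2)}$ would satisfy (II), which contradicts Lemma 4. ∎

**Proof of Theorem 2.** Put $\Phi_\kappa(u)=g(\kappa W(u))/W(u)^d$. This is nonincreasing in $u$ and nondecreasing in $\kappa$. So for any $A>1$, the integral in (5) converges if and only if $\sum_l\Phi_\kappa(A^l)$ does.

*Sufficiency.* Let $m\in\mathcal N_*\cap H^\omega$. After multiplying $m$ by a constant, we have $\operatorname{osc}B(x,r)\le\omega(r)$. By (b) for $\|\cdot\|_*$ and the equivalence of norms, there are $\Lambda\ge1$ and a finite measure $\nu$ such that the sets
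$$E_j=\{x:\ \|x\|\le j,\ (\operatorname{osc}B(x,r))^d\le j\,\nu(B(x,\Lambda r))\text{ for all }r\le1/j\}$$
cover $R^d$. By Theorem 1, it suffices to show that each $E_j$ is tame.

Take $\kappa\le1/j$ satisfying (5). Consider a packing of $E_j$ by balls $B(x_i,r_i)$ with $r_i\le\kappa$ and oscillations $w_i$. The balls with $w_i\le2r_i$ contribute at most $\sum(2r_i)^d\le c$ to $\sum g(\kappa w_i)$.

For $l\ge1$, let $I_l=\{i:2^lr_i<w_i\le2^{l+1}r_i\}$. By Vitali's lemma there is $I'\subset I_l$ such that the balls $B(x_i,\Lambda r_i)$, $i\in I'$, are disjoint and their triples cover all the balls indexed by $I_l$. Comparing volumes gives
$$\sum_{I_l}w_i^d\le2^{(l+1)d}(3\Lambda)^d\sum_{I'}r_i^d\le(6\Lambda)^d\sum_{I'}w_i^d\le(6\Lambda)^dj\,\nu(R^d).$$
For $i\in I_l$ we have $2^lr_i<w_i\le\omega(r_i)$, and therefore $w_i\le W(2^l)$. It follows that $\sum_{I_l}g(\kappa w_i)\le c\,\Phi_\kappa(2^l)$. Summing over $l$ shows that $E_j$ is tame.

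*Necessity.* Suppose that (5) fails. We construct $m\in\mathcal N_*\cap H^\omega$ that has a wild set for $\|\cdot\|$. Lemma 4 then completes the proof. The function will consist of small hills. Seen from the wild set, each hill lies behind enough mass of $\nu$ in the norm $\|\cdot\|_*$, and the same mass serves for hills of many sizes. In the norm $\|\cdot\|$, the hills can be reached by disjoint balls.

*Step 1: the pattern.* Since the norms are not proportional, $d\ge2$. The function $\log\|x\|_*-\log\|x\|$ is locally Lipschitz and nonconstant on $R^d\setminus\{0\}$. Hence at some point $a$ the two logarithms are differentiable, with different gradients $\gamma_*$ and $\gamma$. Homogeneity gives $\gamma_*\cdot a=\gamma\cdot a=1$, so these gradients are linearly independent. A short vector $v$ with $\gamma_*\cdot v>0>\gamma\cdot v$ therefore satisfies
$$\|a-v\|_*<\|a\|_*,\qquad\|a+v\|<\|a\|. \tag{12}$$

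Let $Q=[-\frac12,\frac12]^d$. Choose a concentric cube $H\subset\frac12Q$, the *hub*, whose $\|\cdot\|_*$-diameter is less than its $\|\cdot\|_*$-distance from $\partial Q$. Scale $a$ and $v$ together so that $B(-a,\|a\|)$ lies in the interior of $H$. Define
$$\text{the }\textit{core }\ \lambda Q,\qquad\text{the }\textit{seat }\ -a+\lambda Q,\qquad\text{the }\textit{base }\ v+\lambda Q .$$
By (12), we can take $\lambda$ to be a negative power of 2 so small that the following hold.

(P1) These three cubes are disjoint subsets of $H$. The $\|\cdot\|_*$-diameter of the core is less than its $\|\cdot\|_*$-distance from the base.

(P2) $\|\tilde a-\tilde v\|_*<\|\tilde a\|_*$ whenever $\tilde a\in a+2\lambda Q$ and $\tilde v\in v+2\lambda Q$. By convexity, it follows that $\|\tilde a+t\tilde v\|_*\ge\|\tilde a\|_*$ for all $t\ge0$.

(P3) For every $x$ in the seat, the ball $B(x,\|v-x\|)$ lies in $H$ and misses the core.

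By translation and dilation, every axis-parallel cube has a hub, a core, a seat and a base.

*Step 2: a block.* Let $s\ge1$ be an integer, and let $Q_0$ be a cube whose side $\rho\le1$ is a power of 2. For $l\ge0$, let $w_l$ be the largest power of 2 not exceeding $\min\{\rho,W(\lambda^{-l})\}$. Put $r_l=\lambda^lw_l$. Then $w_0=r_0=\rho$, and $w_l$ is nonincreasing. The largest $t\le1$ with $\omega(t)\ge ut$ is $W(u)/u$. Taking $u=\lambda^{-l}$ and using concavity, we get
$$w_l\le\omega(r_l). \tag{13}$$

The only cube of level 0 is $Q_0$. The cubes of level $l+1$ are obtained by dividing the core of each cube of level $l$ into $(w_l/w_{l+1})^d$ equal cubes. Thus level $l$ consists of $(\rho/w_l)^d$ cubes of side $r_l$. Stop at a level $L$ for which
$$\sum_{l=0}^L(\rho/w_l)^d\,g(w_l/s)\ge s. \tag{14}$$
Such an $L$ exists: for large $l$ we have $\frac12W(\lambda^{-l})\le w_l\le W(\lambda^{-l})$, so the $l$-th term is at least $\rho^d\Phi_{1/(2s)}(\lambda^{-l})$.

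We call the cubes of levels $0,\dots,L$ a *block of order $s$* with *root* $Q_0$. Any two of them either have disjoint interiors, or one lies in the core of the other. Hence all seats and bases of the block are pairwise disjoint, and they lie in the hub of $Q_0$.

On the base of each cube of level $l$, erect a pyramid of height $w_l$ with apex over the center, and extend it by zero. It has Lipschitz constant at most $cw_l/r_l$. By (13) and concavity, its modulus of continuity is at most $c\,\omega$, where $c$ depends only on the pattern and the norm.

Finally, put mass $w_L^d$ at the center of each cube of level $L$. This *block measure* has total mass $\rho^d$, and it gives mass $w_l^d$ to the core of every cube of level $l$.

*Step 3: the shielding property.* Let $P$ and $R$ be cubes of one block, of levels $l'$ and $l$. Let $x$ lie in the seat of $P$ and $y$ in the base of $R$. We claim that
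$$B_*(x,\|y-x\|_*)\ \text{ has block measure at least }w_l^d. \tag{15}$$
There are three cases.

- Suppose $R\subset P$. Any $z$ in the core of $R$ lies in the core of $P$. So $z-x=r_{l'}\tilde a$ and $y-z=r_l\tilde v$, with $\tilde a,\tilde v$ as in (P2). Hence $\|y-x\|_*\ge\|z-x\|_*$, and the ball contains the core of $R$.
- Suppose $P$ is strictly contained in $R$. Then $x$ lies in the core of $R$, and the ball contains this core by (P1).
- Suppose $P$ and $R$ have disjoint interiors. Let $P'\supset P$ be the cube of level $\min(l,l')$. Then $x$ lies in the hub of $P'$, while $y$ is not interior to $P'$. So the ball contains the hub of $P'$, whose mass is at least $w_l^d$.

*Step 4: the function.* Build a block of order 1 with root $Q$. Then, inductively, use each seat of each block of order $s$ as the root of a block of order $s+1$. Let $F_s$ be the union of the roots of order $s$. These roots are finitely many and disjoint, and their diameters tend to 0 as $s\to\infty$. The compact set $F=\bigcap_sF_s$ meets every seat and misses every base.

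Let $m$ be the sum of all the pyramids. Their bases are disjoint, so $m$ is also their supremum. Hence $m\in H^\omega$, $0\le m\le1$, and $m=0$ on $F$.

Let $\nu$ be the sum of all the block measures and a standard Gaussian measure. It is finite, because the volume of $F_{s+1}$ is at most half that of $F_s$. We check (2) for $\|\cdot\|_*$ and the gauge $w^d$.

A point $x\notin F$ has a neighborhood meeting only finitely many bases. There $m$ is Lipschitz, and the Gaussian part of $\nu$ suffices.

Now let $x\in F$, and let $y$ lie in a base of a block with root $Q_0$ of side $\rho$. If $x\in Q_0$, then $x$ lies in a seat of this block, and (15) gives $m(y)^d\le\nu(B_*(x,\|y-x\|_*))$. If $x\notin Q_0$, then $\|y-x\|_*\ge c\rho\ge c\,m(y)$, since $y$ lies in the hub of $Q_0$. Together these bounds give
$$(\operatorname{osc}B_*(x,r))^d\le\nu(B_*(x,r))+cr^d\le c\,\nu(B_*(x,r)),\qquad r\le1 .$$
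Thus $m\in\mathcal N_*$.

*Step 5: $F$ is wild for $\|\cdot\|$ and $g$.* An open set $U$ meeting $F$ contains roots of every sufficiently large order $s$. Take the block of such a root. For each of its cubes $R$, choose a point $x_R\in F$ in the seat, and let $y_R$ be the center of the base.

By (P3), the ball $B_R=B(x_R,\|y_R-x_R\|)$ lies in the hub of $R$ and misses its core. So these balls form a packing of $F\cap U$. If $R$ has level $l$, then $\operatorname{osc}B_R\ge m(y_R)-m(x_R)=w_l$. By (14),
$$\sum_Rg(s^{-1}\operatorname{osc}B_R)\ge s .$$
The radii tend to 0 as $s\to\infty$, so $F\cap U$ is not tame. ∎

**Proof of the Corollary.** (i) For $g(w)=w^d$, the integral in (5) is $\kappa^d\int_1^\infty du/u=\infty$. Apply Theorem 2 and the last assertion of Theorem 1. The roles of the two norms may be exchanged.

(ii) Here $W(u)=u^{-\alpha/(1-\alpha)}$. Take $g(w)=w^d(\log(e/w))^{-\beta d}$ for $w\le1$. Then $\varepsilon_n\asymp n^{-1/(d+2)}(\log n)^\beta$, and (5) holds exactly when $\beta d>1$.

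(iii) For any gauge $g$, there is an $\omega$ for which (5) fails. Indeed, put
$$u_j=\exp\big(j/g(4^{-j})\big),\qquad\omega(t)=\sum_{j\ge1}\min(2^{-j},u_jt).$$
Then (4) holds and $W(u_j)\ge2^{-j}$. So the integral in (5) is at least $g(4^{-j})\log u_j=j$ whenever $2^{-j}\le\kappa$.

For the first assertion, choose $g$ vanishing so fast at 0 that $g(b_n)\le1/n$ for large $n$. Then $\varepsilon_n\ge b_n$ for large $n$, and Theorem 2 applies.

For the second, take $g(w)=w^de^{1-1/w}$ for $w\le1$, with the function $m\in\mathcal N_*$ and the wild set $F$ constructed above. Suppose that some weights give $m$ the rate $b_n=(\log n)^{-2}$. Fix $M\ge1$ and an open set $U$ meeting $F$. By (10), the ranks in $[M,n/M]$ carry weight at least $\frac12$ for large $n$. Hence some $u(n)\in[M,n/M]$ satisfies $\Gamma_n(u(n))\ge1/(4\log n)$.

Take a packing from (W) with $\kappa=1/(4M)$, and put
$$n_j=\big\lceil\exp\big(1/(\kappa\operatorname{osc}B_j)\big)\big\rceil,\qquad u_j=u(n_j).$$
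If the oscillations are small enough, then
$$u_j/n_j\ge1/n_j\ge c\,g(\kappa\operatorname{osc}B_j),\qquad\Gamma_{n_j}(u_j)\operatorname{osc}B_j\ge M(\log n_j)^{-2}.$$
So the packing can be chosen to satisfy (7), and Lemma 3 gives a contradiction. ∎
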